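# Sharp Distance Bounds for the Representation Graph of Linear Interval Systems

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jansson's method for calculating exact bounds for the solution set of a linear interval system searches a graph whose nodes are the orthants met by this set. The graph is known to be connected if the system matrix is regular. We show that for regular $n\times n$ interval matrices its largest possible diameter is exactly $n(n+1)/2$. More precisely, suppose that $k$ variables can change sign, and that $r$ of them have a column of nonzero radius. Then the largest possible diameter is $(r+1)(2k-r)/2$, independently of $n$. If the interval matrix is singular, every node lies within distance $n(n-1)/2$ of an orthant in which the solution set is unbounded, and this bound is also sharp. In contrast, for $n\geqslant 7$ a connected component can have diameter greater than $2^n/(8n)-1$, even if the midpoint matrix is nonsingular.

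## 1. INTRODUCTION

The solution set of a linear interval system $[A]x=[b]$ of order $n$ is

$$\Sigma=\{x\in\mathbb R^n \mid Ax=b \text{ for some } A\in[A],\ b\in[b]\}.$$

By the work of Oettli and Prager [7, 8], its intersection with each orthant is a convex polyhedron. Jansson [4] took the nonempty intersections as the nodes of a *representation graph* $G$, and proved two facts. If $[A]$ is regular, then $G$ is connected. If $[A]$ is singular, then every connected component of $G$ contains a node whose polyhedron is unbounded. Hence a graph search, started at the solution of the midpoint system, either calculates exact bounds for $\Sigma$ or detects singularity.

Jansson and Rohn [5] developed this search into a regularity test, and Hartman and Hladík [3] gave a related algorithm for the regularity radius. Connectedness of an analogous graph for absolute value equations is studied in [10].

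Both facts are qualitative. They do not say how far from its starting node the search may have to go, and a connected subgraph of the $n$-cube can have diameter $2^n-1$. In the regular case, one can move the data along a line segment and apply Cramer's rule. Each component of the solution then changes sign at most $n$ times, which gives a bound $n^2$. We know of no earlier work that gives a smaller bound, or that shows the diameter can grow faster than linearly.

In this paper we prove the following.

(a) For regular $[A]$, the diameter of $G$ is at most $(r+1)(2k-r)/2\leqslant k(k+1)/2$. Here $k$ is the number of variables that can change sign, and $r$ is the number of those whose column has nonzero radius.

(b) For singular $[A]$, every node has distance at most $n(n-1)/2$ from an unbounded node.

(c) Bound (a) is attained for all $0\leqslant r\leqslant k\leqslant n$, even by strongly regular systems, and bound (b) is attained for all $n\geqslant2$. In both cases the extreme distance is measured from the node of the midpoint solution.

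(d) For every $n\geqslant7$ there is a system with nonsingular midpoint matrix for which a component of $G$ has diameter greater than $2^n/(8n)-1$.

The method of [4] is intended for problems in which many variables keep their sign. By (a), such variables contribute nothing to the worst-case diameter, however many there are and however wide their coefficients.

For the upper bounds we exchange the columns of the matrix one at a time and average over all orders of exchange. The local property that makes this work (Lemma 3.1) is a form of a known property of Stickney and Watson's digraphs [12] for linear complementarity problems with a $P$-matrix. In the terminology of Gao, Gärtner, and Lamperski [1], their L-graphs have no cycles of length two. The examples for (c) use the classical sign count for Sturm sequences, and (d) uses the reflected Gray code [9]. A contrast between small and exponential diameters is also known for solution graphs of Boolean formulas [2].

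Our notation follows [4]. We write $[A]=[A^c-\Delta,A^c+\Delta]$ and $[b]=[b^c-\delta,b^c+\delta]$. The interval matrix is *regular* if all its members are nonsingular, and *singular* otherwise. It is *strongly regular* if $A^c$ is nonsingular and $\rho(|(A^c)^{-1}|\Delta)<1$. The $j$th column of $A$ is $A_{.j}$, and $e=(1,\dots,1)^T$. For $s\in\{-1,1\}^n$ we put $S=\operatorname{diag}(s)$. If $x$ has no zero component, $s(x)$ is its sign vector. Finally, $h(s,t)$ is the number of components in which $s$ and $t$ differ.

Section 2 relates segments in $\Sigma$ to paths in $G$. Section 3 contains the upper bounds, and Section 4 the systems that attain them. Statement (d) is proved in Section 5, and Section 6 gives some conclusions.

## 2. SEGMENTS IN THE SOLUTION SET

By the Oettli–Prager theorem [8], the set $\Sigma(s):=\{x\in\Sigma\mid Sx\geqslant0\}$ is described by

$$(A^c-\Delta S)x\leqslant b^c+\delta,\qquad (A^c+\Delta S)x\geqslant b^c-\delta,\qquad Sx\geqslant0. \tag{2.1}$$

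The graph $G$ has the node set $V=\{s\mid\Sigma(s)\neq\emptyset\}$. Two nodes $s,t$ are adjacent if $h(s,t)=1$ and $\Sigma(s)\cap\Sigma(t)\neq\emptyset$. The distance in $G$ is denoted by $d(s,t)$. A node $s$ is called *unbounded* if $\Sigma(s)$ is unbounded.

**LEMMA 2.1.** *If the segment from $x\in\Sigma(s)$ to $x'\in\Sigma(t)$ lies in $\Sigma$, then $d(s,t)\leqslant h(s,t)$.*

*Proof.* Let $x(\lambda)=(1-\lambda)x+\lambda x'$. If $s_j=t_j$, then $s_jx_j(\lambda)\geqslant0$ on $[0,1]$. If $s_j\ne t_j$, there is a $\lambda_j\in[0,1]$ such that $s_jx_j(\lambda)$ is nonnegative on $[0,\lambda_j]$ and nonpositive on $[\lambda_j,1]$.

Reverse the differing signs one at a time, in order of nondecreasing $\lambda_j$. The point $x(\lambda_j)\in\Sigma$ lies in the orthants before and after the reversal of $s_j$. Hence every reversal is an edge of $G$. ■

**LEMMA 2.2.** *Let $Ax=b$ and $A'x'=b'$ with $A,A'\in[A]$ and $b,b'\in[b]$. Suppose that $x_jx'_j>0$ whenever $A_{.j}\neq A'_{.j}$. Then the segment from $x$ to $x'$ lies in $\Sigma$.*

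*Proof.* Let $\lambda\in[0,1]$ and $y=(1-\lambda)x+\lambda x'$. Put $B_{.j}=A_{.j}$ if $A_{.j}=A'_{.j}$, and otherwise

$$B_{.j}=\frac{(1-\lambda)x_j}{y_j}A_{.j}+\frac{\lambda x'_j}{y_j}A'_{.j}.$$

This is a convex combination, so $B\in[A]$. Moreover, $By=(1-\lambda)b+\lambda b'\in[b]$. ■

The next lemma allows us to avoid degenerate solutions.

**LEMMA 2.3.** *For all sufficiently small $\varepsilon>0$, replacing $\delta$ by $\delta+\varepsilon e$ changes neither $G$ nor its set of unbounded nodes. After this replacement the following holds:*

(W) *For each $s\in V$ there are $A\in[A]$ and $x\in\mathbb R^n$ with $Sx>0$ and $Ax\in\operatorname{int}[b]$.*

*Proof.* By (2.1), each of the finitely many sets $\Sigma(s)$ and $\Sigma(s)\cap\Sigma(t)$ takes the form $\{x\mid Px\leqslant q+\varepsilon w\}$ with $w\geqslant0$. If it is nonempty for $\varepsilon=0$, it remains nonempty. If it is empty for $\varepsilon=0$, Farkas' lemma gives $y\geqslant0$ with $y^TP=0$ and $y^Tq<0$. The same $y$ proves emptiness for small $\varepsilon$. Boundedness of a nonempty polyhedron of this form depends only on $P$.

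For (W), take $x\in\Sigma(s)$ and $A\in[A]$ such that $Ax$ lies in the original right-hand side. Then $Ax$ is an interior point of the enlarged one, and we can move $x$ slightly into the open orthant. ■

If the matrix $A$ in (W) is nonsingular, then

$$O(A,s):=\{b\in\operatorname{int}[b]\mid SA^{-1}b>0\} \tag{2.2}$$

is a nonempty open set. In particular, it is not covered by countably many hyperplanes.

## 3. UPPER BOUNDS FOR DISTANCES

Let $A,A'\in[A]$, and suppose that

$$A(\tau):=A+(A'-A)\operatorname{diag}(\tau)\quad\text{is nonsingular for all }\tau\in[0,1]^n. \tag{3.1}$$

All these matrices belong to $[A]$. For $T\subseteq\{1,\dots,n\}$, let $A_T$ have the columns of $A'$ in the positions $T$ and those of $A$ elsewhere. We call $b$ *generic* for $(A,A')$ if none of the vectors $x(T):=A_T^{-1}b$ has a zero component. This excludes finitely many hyperplanes. For generic $b$ we put $\sigma(T):=s(x(T))$, and we write $T+i$ for $T\cup\{i\}$.

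**LEMMA 3.1.** *Assume (3.1), and let $b$ be generic.*

(i) *For all $T$ and $j$, we have $\sigma_j(T+j)=\sigma_j(T)$.*

(ii) *If $i,j\notin T$ and $i\ne j$, then at most one of the relations $\sigma_j(T+i)\neq\sigma_j(T)$ and $\sigma_i(T+j)\neq\sigma_i(T)$ holds.*

*Proof.* (i): In Cramer's rule for the $j$th component, the numerator does not depend on the $j$th column. By (3.1), the denominator has constant sign.

(ii): Let $B(\alpha,\beta)$ be the matrix $A(\tau)$ with $\tau_i=\alpha$, $\tau_j=\beta$, $\tau_l=1$ for $l\in T$, and $\tau_l=0$ otherwise. Suppose that both relations hold. By continuity there are $\alpha,\beta\in[0,1]$ and vectors $u,v$ with

$$B(\alpha,0)u=b,\quad u_j=0,\qquad B(0,\beta)v=b,\quad v_i=0.$$

A column that is multiplied by zero can be changed freely. Hence $B(\alpha,\beta)u=b=B(\alpha,\beta)v$, and (3.1) gives $u=v$. Therefore $u_i=u_j=0$, and $B(0,0)u=b$. Thus $u=x(T)$, which contradicts the genericity of $b$. ■

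The following estimate is the basis of both upper bounds.

**THEOREM 3.2.** *Assume (3.1), and let $b\in[b]$ be generic. Let $R\subseteq K\subseteq\{1,\dots,n\}$ have $r$ and $k$ elements, respectively. Suppose that $A$ and $A'$ agree in all columns outside $R$, and that $\sigma_j(T)$ does not depend on $T$ for $j\notin K$. Then*

$$d\big(s(A^{-1}b),\,s(A'^{-1}b)\big)\leqslant \frac{r(r-1)}2+r(k-r). \tag{3.2}$$

*Proof.* By Lemmas 3.1(i) and 2.2, the segment from $x(T)$ to $x(T+i)$ lies in $\Sigma$. Hence Lemma 2.1 gives

$$d(\sigma(T),\sigma(T+i))\leqslant h(\sigma(T),\sigma(T+i)). \tag{3.3}$$

Let $\pi$ be an ordering of $R$, and let $P_i$ be the set of predecessors of $i$ in $\pi$. We say that *$i$ reverses $j$ in $\pi$* if $\sigma_j(P_i+i)\neq\sigma_j(P_i)$. Exchange the columns in the order $\pi$ and add the inequalities (3.3). It follows that the left side of (3.2) is at most the number of pairs $(i,j)$ such that $i$ reverses $j$ in $\pi$.

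Only pairs with $i\in R$, $j\in K$, and $i\ne j$ can occur. At most $r(k-r)$ of them have $j\notin R$.

Now fix distinct $i,j\in R$. Let $\pi'$ arise from $\pi$ by interchanging $i$ and $j$, and put $U=P_i\setminus\{j\}$. Then $U$ is also the set of predecessors of $j$ in $\pi'$, apart from $i$. By Lemma 3.1(i),

$$\begin{aligned} i\text{ reverses }j\text{ in }\pi&\iff\sigma_j(U+i)\neq\sigma_j(U),\\ j\text{ reverses }i\text{ in }\pi'&\iff\sigma_i(U+j)\neq\sigma_i(U).\end{aligned}$$

By Lemma 3.1(ii), at most one of these statements is true.

The map $\pi\mapsto\pi'$ is a bijection. Therefore, averaged over all $r!$ orderings, the two pairs $(i,j)$ and $(j,i)$ together contribute at most $1$. Some ordering thus has at most $r(r-1)/2$ reversals with $i,j\in R$. ■

We say that the variable $x_j$ *can change sign* if $s_j$ takes both values on $V$. Otherwise $x_j$ is either positive on all of $\Sigma$ or negative on all of $\Sigma$.

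**THEOREM 3.3.** *Let $[A]$ be regular. Let $k$ be the number of variables $x_j$ that can change sign, and let $r$ be the number of those with $\Delta_{.j}\neq0$. Then*

$$\operatorname{diam}G\leqslant\frac{(r+1)(2k-r)}2\leqslant\frac{k(k+1)}2\leqslant\frac{n(n+1)}2. \tag{3.4}$$

*Proof.* Let $K$ and $R$ be the two index sets. By Lemma 2.3 we may assume (W), since the enlargement changes none of $G$, $K$, $R$.

Let $s,t\in V$. Choose $A^0,x^0$ for $s$, and $A'$ for $t$, according to (W). Let $A$ have the columns of $A^0$ in the positions $R$ and those of $A'$ elsewhere. Choose $b\in O(A',t)$ generic for $(A,A')$, and put $x=A^{-1}b$.

If $A^0_{.j}\neq A_{.j}$, then $j\notin R$ and $\Delta_{.j}\ne0$. Hence $j\notin K$, and so $x^0_jx_j>0$. Lemmas 2.2 and 2.1 yield $d(s,s(x))\leqslant k$. Theorem 3.2 bounds $d(s(x),t)$, and we obtain

$$d(s,t)\leqslant k+\frac{r(r-1)}2+r(k-r)=\frac{(r+1)(2k-r)}2 .$$

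The last expression equals $k+(k-1)+\dots+(k-r)$, which is at most $k(k+1)/2$. ■

Next we give a quantitative form of the alternative in [4, Theorem 2.3].

**THEOREM 3.4.** *Let $[A]$ be singular. For every $s\in V$ there is an unbounded node $t$ with $d(s,t)\leqslant n(n-1)/2$.*

*Proof.* Again we may assume (W). Choose $A$ and $x$ for the node $s$.

First, let $A$ be singular, and let $Av=0$ with $v\neq0$. Replacing $v$ by $-v$ if necessary, we have $x_jv_j<0$ for at most $\lfloor n/2\rfloor$ indices $j$. The ray $x+\mu v$, $\mu\geqslant0$, lies in $\Sigma$. For large $\mu$ it has a constant sign vector $t$, and $t$ is unbounded. By Lemma 2.1, $d(s,t)\leqslant\lfloor n/2\rfloor\leqslant n(n-1)/2$.

Now let $A$ be nonsingular. Take a singular $\hat A\in[A]$, and put $B(\tau)=A+(\hat A-A)\operatorname{diag}(\tau)$. The set of all $\tau\in[0,1]^n$ for which $B(\tau)$ is singular is compact and nonempty. Let $\tau^*$ minimize $e^T\tau$ on this set. Then $\tau^*\ne0$.

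For $\nu=1,2,\dots$ put $A^\nu=B((1-1/\nu)\tau^*)$. By the minimality of $\tau^*$, each pair $(A,A^\nu)$ satisfies (3.1). Choose $b\in O(A,s)$ which is generic for all these pairs and does not lie in the range of $B(\tau^*)$. This is possible, since only countably many hyperplanes have to be avoided.

Let $x^\nu=(A^\nu)^{-1}b$. Theorem 3.2 with $r=k=n$ gives

$$d(s,s(x^\nu))\leqslant n(n-1)/2\qquad\text{for all }\nu.$$

An accumulation point of $(x^\nu)$ would solve $B(\tau^*)x=b$. Hence $\|x^\nu\|\to\infty$. Infinitely many $x^\nu$ have the same sign vector $t$, and this node is unbounded. ■

The algorithm GRAPH SEARCH of [4] repeatedly takes a node from a working list and solves $2n$ linear programs for it. It stops if the node is unbounded, and otherwise adds the new neighbors to the list. If the list is a queue, the nodes are processed in order of their distance from the starting node. This gives:

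**COROLLARY 3.5.** *Let the working list of GRAPH SEARCH be a queue. Then every processed node has distance at most $(r+1)(2k-r)/2$ from the starting node if $[A]$ is regular, and at most $n(n-1)/2$ if $[A]$ is singular.*

## 4. EXTREMAL SYSTEMS

For $m\geqslant1$, consider the system

$$x_i+x_{i-2}=[-2,6]\,x_{i-1},\qquad i=1,\dots,m, \tag{4.1}$$

where $x_0:=1$ and $x_{-1}:=0$ are constants. Its matrix is unit lower triangular, and hence regular. The midpoint system has the solution $x_i=i+1$, so the starting node is $e$. We denote the solution set by $\Sigma_m$ and the representation graph by $G_m$.

For $s\in\{-1,1\}^m$ we put $s_0:=1$ and

$$W(s):=\{i\in\{1,\dots,m\}\mid s_{i-1}\neq s_i\},\qquad \Phi(s):=\sum_{i\in W(s)}(m+1-i).$$

Let $a$ be the alternating sign vector, $a_i=(-1)^i$.

**THEOREM 4.1.** *The graph $G_m$ has the following properties.*

(i) *All $2^m$ sign vectors are nodes. Reversing $s_j$ is an edge if and only if $j=m$ or $s_{j-1}\neq s_{j+1}$. Every node and every edge is realized by a point of $\Sigma_m$ with components in $\{-1,0,1\}$.*

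(ii) *We have $d(e,s)=\Phi(s)$. In particular, $a$ is the only node at distance $m(m+1)/2$ from $e$, and all other nodes are closer.*

(iii) *Every walk from $e$ to $a$ reverses the last sign at least $m$ times.*

*Proof.* (i): If $|x_{i-1}|=1$ and $|x_i|,|x_{i-2}|\leqslant1$, then the $i$th equation holds with a coefficient in $[-2,2]$. Thus $s\in\Sigma_m$ for every sign vector $s$. If we replace $s_j$ by $0$, only the $(j+1)$th equation can fail. It is absent for $j=m$, and it holds if $s_{j+1}+s_{j-1}=0$.

Conversely, let $x\in\Sigma_m(s)$ with $x_j=0$ and $j<m$. The $(j+1)$th equation gives $x_{j+1}=-x_{j-1}$. If $x_{j-1}$ were also zero, reading (4.1) backwards would give $x_0=0$. Hence $x_{j-1}\neq0$, and $s_{j-1}\neq s_{j+1}$.

(ii): Along an edge with $j<m$, exactly one of $j,j+1$ belongs to $W$, and it is replaced by the other. Along an edge with $j=m$, the element $m$ is inserted into $W$ or deleted from it. In both cases $\Phi$ changes by exactly $1$. Since $\Phi(e)=0$, we get $d(e,s)\geqslant\Phi(s)$.

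For $s\neq e$, let $j=\max W(s)$. By (i), reversing $s_j$ is an edge, and it decreases $\Phi$. Hence $d(e,s)=\Phi(s)$. Finally, $a$ is the only sign vector with $W=\{1,\dots,m\}$.

(iii): The number $|W|$ must grow from $0$ to $m$. It changes only along edges with $j=m$, and then by $1$. ■

The description in (i) identifies $G_m$ with the cover graph of the lattice of partitions into distinct parts not exceeding $m$; see [11]. For $m=3$ the nodes are as follows.

| Distance from $e$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|---|
| Nodes | $+++$ | $++-$ | $+--$ | $---$ and $+-+$ | $--+$ | $-++$ | $-+-$ |

**THEOREM 4.2.** *For all $n\geqslant1$ and $0\leqslant r\leqslant k\leqslant n$ there is a strongly regular system of order $n$, with the parameters $k,r$ of Theorem 3.3, in which some node has distance $(r+1)(2k-r)/2$ from the node of the midpoint solution.*

*Proof.* For $k=0$ take the system $x=e$. Otherwise let $m=\min\{r+1,k\}$, and supplement (4.1) by

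$$x_i=x_m\quad(m<i\leqslant k),\qquad x_i=1\quad(k<i\leqslant n).$$

The variables that can change sign are $x_1,\dots,x_k$, and the columns of nonzero radius are $1,\dots,m-1$. For $r<k$ this gives the required parameters. For $r=k$ we also replace the coefficient $1$ of $x_m$ in the $m$th equation by $[\frac12,\frac32]$. This allows $x_m$ to be multiplied by positive factors and leaves the graph unchanged.

The matrix $|(A^c)^{-1}|\Delta$ is lower triangular with diagonal entries at most $\frac12$. Hence the system is strongly regular. The midpoint solution is positive.

Let $t$ be the node with $t_i=a_i$ for $i\leqslant m$, $t_i=a_m$ for $m<i\leqslant k$, and $t_i=1$ for $i>k$. Consider any path from $e$ to $t$. For each $c\in\{m,\dots,k\}$ we have $x_c=x_m$ on $\Sigma$. Hence, after deleting repetitions, the vectors $(s_1,\dots,s_{m-1},s_c)$ along this path form a walk from $e$ to $a$ in $G_m$.

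By Theorem 4.1(ii) with $c=m$, the path reverses the first $m$ signs at least $m(m+1)/2$ times in total. By Theorem 4.1(iii), it reverses each $s_c$ with $m<c\leqslant k$ at least $m$ times. Therefore

$$d(e,t)\geqslant\frac{m(m+1)}2+m(k-m)=\frac{(r+1)(2k-r)}2 .$$

Theorem 3.3 gives equality. ■

To obtain singular examples, we cut a regular solution set by a hyperplane and send this hyperplane to infinity.

**LEMMA 4.3.** *Let $[A]x=[b]$ be a regular system of order $m$, with solution set $\Sigma$ and midpoint solution $x^c$. Let $\ell(x)=\gamma+c^Tx$. Consider the system of order $m+1$*

$$\gamma\xi+c^Ty=1,\qquad -[b]\,\xi+[A]\,y=0. \tag{4.2}$$

(i) *Its solution set is $\{(1,x)/\ell(x)\mid x\in\Sigma,\ \ell(x)\neq0\}$.*

(ii) *Its interval matrix is singular if and only if $\ell$ has a zero in $\Sigma$. Its midpoint matrix is nonsingular if and only if $\ell(x^c)\neq0$.*

(iii) *No edge of its graph reverses the sign of $\xi$. The vector $(1,s)$ is a node if and only if $\ell$ is positive somewhere on $\Sigma(s)$. Two such nodes are adjacent if and only if $h(s,t)=1$ and $\ell$ is positive somewhere on $\Sigma(s)\cap\Sigma(t)$.*

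(iv) *A node $(1,s)$ is unbounded if and only if $\ell$ has a zero in $\Sigma(s)$.*

*Proof.* If $\xi=0$, regularity gives $y=0$, which violates the first equation. If $\xi\neq0$, the system says that $x=y/\xi$ lies in $\Sigma$ and $\xi\,\ell(x)=1$. This proves (i) and (iii).

Statement (ii) follows from

$$\det\begin{pmatrix}\gamma&c^T\\-b&A\end{pmatrix}=\ell(A^{-1}b)\det A.$$

For (iv), note that $\Sigma(s)$ is compact and convex and contains a point with $\ell>0$. If $\ell$ has no zero there, then it has a positive minimum, and the node is bounded. Otherwise $1/\ell\to\infty$ along the segment from that point to a zero. ■

**THEOREM 4.4.** *For every $n\geqslant2$ there is a system of order $n$, with singular $[A]$ and nonsingular $A^c$, whose graph is connected and has $2^{n-1}$ nodes. Exactly one node is unbounded. It has distance $n(n-1)/2$ from the node of the midpoint solution, and all other nodes are closer.*

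*Proof.* Let $m=n-1$. On $\Sigma_m$, maximize successively $-x_1,\ x_2,\ -x_3,\dots$. By induction, the $i$th step selects the coefficient $-2$ in the $i$th equation and gives $(-1)^ix_i=2i-(i-1)=i+1$. Thus the lexicographic maximum is attained at the point $v$ with $v_i=(-1)^i(i+1)$.

Since $\Sigma_m$ is a finite union of polytopes, $v$ is a vertex of the polytope $\operatorname{conv}\Sigma_m$. Hence there is an affine function $\ell$ with $\ell(v)=0$ and $\ell>0$ on $\Sigma_m\setminus\{v\}$. We apply Lemma 4.3 to (4.1) and this $\ell$.

The resulting interval matrix is singular. Since $v$ is not the midpoint solution of (4.1), the new midpoint matrix is nonsingular, and the starting node is $(1,e)$. The points in Theorem 4.1(i) are different from $v$, because $v_1=-2$. Hence $s\mapsto(1,s)$ is an isomorphism from $G_m$ onto the new graph.

The point $v$ lies only in the orthant $a$, so $(1,a)$ is the only unbounded node. Theorem 4.1(ii) completes the proof. ■

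Thus both bounds of Corollary 3.5 are attained. For the system of Theorem 4.4, the search with a queue processes all $2^{n-1}$ nodes and detects singularity at the last one.

## 5. COMPONENTS WITH EXPONENTIAL DIAMETER

In view of Theorem 3.4, one might expect a polynomial bound for the diameter of each component in the singular case as well. The next theorem shows that the trivial bound $2^n-1$ is correct up to a factor $O(n)$.

**THEOREM 5.1.** *For every $n\geqslant7$ there is a system of order $n$ with nonsingular $A^c$ such that a connected component of $G$ has diameter greater than $2^n/(8n)-1$.*

*Proof.* Put $L=\lceil\log_2n\rceil$ and $m=n-L-2$. Then $2\leqslant m\leqslant2^L$ and $2^m>2^n/(8n)$.

Let $P_m$ be the graph on $\{-1,1\}^m$ in which $s_i$ may be reversed if and only if $i=1$, or the first negative component of $s$ has index $i-1$. The graph $P_{m+1}$ consists of two copies of $P_m$, joined by one edge at their nodes $(1,\dots,1,-1)$. By induction, $P_m$ is a path of length $2^m-1$ from $e$ to $(1,\dots,1,-1)$. This is the reflected Gray code.

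We call $z\in\{-1,0,1\}^m$ an *$i$-point* if $z_i$ is its only zero component. The $i$-points are the midpoints of the edges of the cube $[-1,1]^m$ in direction $i$.

First, we describe $P_m$ by linear inequalities. Let

$$\varphi_i(x)=\sum_{j=1}^m4^{-j}\left(i-j-\tfrac32\right)x_j,\qquad \theta_i=\sum_{j<i}4^{-j}\left|i-j-\tfrac32\right|-2\cdot4^{-i},$$

and let $z$ be an $i$-point. The terms of $\varphi_i(z)$ with $j>i$ have total absolute value less than

$$4^{-i}\sum_{q\geqslant1}4^{-q}\left(q+\tfrac32\right)=\tfrac{17}{18}\,4^{-i}.$$

The edge with midpoint $z$ belongs to $P_m$ exactly when all terms with $j<i$ are positive. In this case their sum is $\theta_i+2\cdot4^{-i}$. Otherwise their sum is smaller by at least $4\cdot4^{-i}$. Hence

$$\text{the edge with midpoint $z$ belongs to }P_m\iff\varphi_i(z)>\theta_i. \tag{5.1}$$

Note that $\varphi_i=\varphi_1+(i-1)N$, where $N(x)=\sum_j4^{-j}x_j$ satisfies $|N|<1$ on the cube.

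Secondly, we combine these $m$ inequalities into one. Given $c\in\mathbb R^m$ and numbers $\eta_1,\dots,\eta_m$, choose a large $M$ and put

$$D_j=M-\eta_j,\qquad \gamma=M-\sum_jD_j,\qquad g(x)=\gamma+\sum_j\big(c_jx_j+D_j|x_j|\big).$$

Then $g(z)=c^Tz+\eta_i$ at every $i$-point $z$. For large $M$ we have $D_j\geqslant|c_j|$ and, since $m\geqslant2$, also $\gamma<0$. Thus, within each orthant, $g$ is nondecreasing in every $|x_j|$. Moreover, $g(x)$ is the upper endpoint of the interval expression

$$[g](x):=\gamma+\sum_j[c_j-D_j,\ c_j+D_j]\,x_j .$$

Write $i-1=\sum_{l=0}^{L-1}2^l\beta_l(i)$ with $\beta_l(i)\in\{0,1\}$. Choose functions $g,g_0,\dots,g_{L-1}$ of the above kind such that, at every $i$-point $z$,

$$g(z)=\varphi_1(z)-(i-1)-\theta_i,\qquad g_l(z)=N(z)+2\beta_l(i)-1 .$$

Define

$$f(x)=g(x)+\sum_{l=0}^{L-1}2^l\max\{g_l(x),0\}.$$

Within each orthant, $f$ is again nondecreasing in every $|x_j|$. At an $i$-point we have $\max\{g_l(z),0\}=\beta_l(i)(N(z)+1)$, and therefore

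$$f(z)=\varphi_i(z)-\theta_i. \tag{5.2}$$

Finally, consider the system of order $m+L+1$

$$\begin{aligned} x_j&=[-1,1], && j=1,\dots,m,\\ u_l&=[g_l](x), && l=0,\dots,L-1,\\ w&=[g](x)+\sum_l[0,2^l]\,u_l . \end{aligned}\tag{5.3}$$

It is unit lower triangular, and hence regular. Every solution satisfies $w\leqslant f(x)$. For every $x$ in the cube, the point

$$\psi(x):=(x,\,g_0(x),\dots,g_{L-1}(x),\,f(x))$$

is a solution. In the midpoint solution $x=0$, and so $w<0$, because all the constants $\gamma$ are negative. Lemma 4.3 with $\ell=w$ therefore yields a system of order $n$ with nonsingular midpoint matrix. Let $G$ be its graph.

By (5.1), (5.2), and monotonicity, $f$ is positive on every edge of the cube that belongs to $P_m$. Thus $(1,\psi(x))/f(x)$ describes a continuous curve in the new solution set as $x$ runs along $P_m$. Let $s,t$ be nodes whose orthants contain the two ends of this curve. Each connected component of a solution set is the union of the polyhedra of one component of its graph [4, Theorem 3.2(a)]. Hence $s$ and $t$ lie in the same component of $G$.

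Consider an edge of this component that reverses the sign belonging to $x_i$. By Lemma 4.3(iii), it comes from a solution of (5.3) with $x_i=0$ and $f(x)\geqslant w>0$. By monotonicity, $f$ is also positive at the corresponding $i$-point. By (5.1) and (5.2), the edge projects to an edge of $P_m$.

Every path from $s$ to $t$ therefore projects to a walk between the two ends of $P_m$. Hence $d(s,t)\geqslant2^m-1$. ■

## 6. CONCLUSIONS

We have determined how far the two connectivity properties behind Jansson's method can be strengthened in terms of distance. For regular systems the worst-case diameter is $n(n+1)/2$. It drops to $k(k+1)/2$ when only $k$ variables can change sign. For singular systems the worst-case distance to an unbounded node is $n(n-1)/2$, although a component may have diameter exponential in $n$.

These results determine the worst-case depth of the breadth-first search. They do not reduce the number $p$ of nodes, and they are not lower bounds for the running time of other algorithms. In our regular examples of quadratic diameter, $p$ is exponential. We do not know whether this is necessary, for instance whether the diameter is always $O(k\log p)$ for regular systems.

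## REFERENCES

1. Y. Gao, B. Gärtner, and J. Lamperski, A new combinatorial property of geometric unique sink orientations, arXiv:2008.08992.
2. P. Gopalan, P. G. Kolaitis, E. Maneva, and C. H. Papadimitriou, The connectivity of Boolean satisfiability: Computational and structural dichotomies, *SIAM J. Comput.* 38:2330–2355 (2009).
3. D. Hartman and M. Hladík, Regularity radius: Properties, approximation and a not a priori exponential algorithm, arXiv:1806.09988.
4. C. Jansson, Calculation of exact bounds for the solution set of linear interval systems, *Linear Algebra Appl.* 251:321–340 (1997).
5. C. Jansson and J. Rohn, An algorithm for checking regularity of interval matrices, *SIAM J. Matrix Anal. Appl.* 20:756–776 (1999).
6. A. Neumaier, *Interval Methods for Systems of Equations*, Cambridge U.P., 1990.
7. W. Oettli, On the solution set of a linear system with inaccurate coefficients, *SIAM J. Numer. Anal.* 2:115–118 (1965).
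8. W. Oettli and W. Prager, Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides, *Numer. Math.* 6:405–409 (1964).
9. C. Savage, A survey of combinatorial Gray codes, *SIAM Rev.* 39:605–629 (1997).
10. A. K. S. Sengar, B. Kumar, and Deepmala, Solution-set properties of absolute value equations: Inverse nonnegativity, boundedness, and connectedness, arXiv:2611.22598.
11. R. P. Stanley, Weyl groups, the hard Lefschetz theorem, and the Sperner property, *SIAM J. Algebraic Discrete Methods* 1:168–184 (1980).
12. A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.* 3:322–333 (1978).
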